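# Removable Online Knapsack with Random Items of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the removable online knapsack problem, a packed item may later be discarded for good. We determine the order of the best possible expected regret against the offline integer optimum. We assume that the $n$ items are i.i.d., with a density bounded above and away from zero, and that the capacity is proportional to $n$ and binding. For weighted items with sizes in $[\ell,u]^d$, where $d$ is fixed and $n$ is known, the optimal regret is $\Theta((\log n)^{2d+3}/n)$ if $\ell=0$ and $\Theta(n^{-1/(d+1)})$ if $\ell>0$. In particular, for uniform items in one dimension, removal replaces Lueker's $\Theta(\log n)$ regret by $\Theta((\log n)^5/n)$. For unweighted one-dimensional items, the optimal regret is $e^{-\Theta(\sqrt n)}$ if $\ell=0$ and $\Theta(n^{-\lceil u/\ell\rceil})$ if $\ell>0$. The algorithms are deterministic, and the lower bounds hold for randomized algorithms that know the distribution.

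**Keywords:** Online algorithms · Knapsack · Removable items · Average-case analysis.

## 1 Introduction

An online knapsack algorithm sees items one at a time and must respect a capacity without knowing what comes next. If its decisions are final, no deterministic algorithm guarantees a constant fraction of the optimum. Iwama and Taketomi [12] therefore allowed packed items to be *removed*. They showed that the best deterministic competitive ratio for unweighted items then becomes $(\sqrt5-1)/2$.

Gourvès and Pagourtzis [10] argued that a decision maker often knows something about item sizes from past instances, and they refined this ratio under an upper bound $u$ or a lower bound $\ell$ on the sizes. Their results have a surprising consequence for small items. With capacity 1, the best deterministic ratio is $1-u+O(u^2)$ with removal and $1-u$ without it. In both cases the worst input costs about one item, so removal gains nothing to first order.

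This article asks what removal is worth on random inputs, and how the answer depends on the size bounds. Without removal the answer is classical: for $n$ uniform weighted items and a capacity proportional to $n$, the best online algorithm loses $\Theta(\log n)$ in expectation [15]. We show that with removal the *total* expected loss tends to zero, even under several capacity constraints, and we determine the rate.

**Setting and contribution.** Fix $d\ge1$ and $0\le\ell<u$. Item $i$ has a size $s_i\in[\ell,u]^d$ and a weight $w_i$. For a set $S$ of items, $s(S)$ is its total size and $v(S)$ its total weight. The capacity is $C=n\beta$ for a fixed vector $\beta$. In round $t$ the algorithm sees item $t$ and chooses $S_t\subseteq S_{t-1}\cup\{t\}$ with $s(S_t)\le C$, starting from $S_0=\emptyset$. Let $\mathrm{OPT}_t$ be the largest weight of a feasible subset of the first $t$ items. The *regret* is $\mathbb E[\mathrm{OPT}_n-v(S_n)]$, and $\mathcal R(n)$ is its infimum over all algorithms.

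In the *weighted model*, the pairs $(s_i,w_i)$ are i.i.d. on $[\ell,u]^d\times[0,1]$, with a density between $1/\kappa$ and $\kappa$. Let $\mu(p)=\mathbb E[s\,\mathbb 1\{w>p\cdot s\}]$. We assume that all constraints bind, in the following sense:

$$\beta=\mu(\bar p)\neq0\quad\text{for some vector }\bar p\text{ with positive coordinates.}\tag{1}$$

For $d=1$, this just says $0<\beta<\mathbb E s$. Sections 3 and 4 prove that, when $n$ is known,

$$\mathcal R(n)=\begin{cases}\Theta\big((\log n)^{2d+3}/n\big)&\text{if }\ell=0,\\ \Theta\big(n^{-1/(d+1)}\big)&\text{if }\ell>0.\end{cases}$$

The algorithms depend on the distribution only through a few tuning constants. Some knowledge of $n$ is necessary. For uniform items on $[0,1]^2$, the regret can be made to vanish if $n$ is known to within $o(\sqrt n/\log^{3/2}n)$, but not if it is known only to within a large multiple of $\sqrt n$.

In the *unweighted model*, which is the problem of [10, 12], we have $d=1$ and $w_i=s_i$. The sizes are i.i.d. on $[\ell,u]$ with a density between $1/\kappa$ and $\kappa$, and $0<\beta<\mathbb Es$. Section 5 proves that

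$$\mathcal R(n)=\begin{cases}e^{-\Theta(\sqrt n)}&\text{if }\ell=0,\\ \Theta\big(n^{-\lceil u/\ell\rceil}\big)&\text{if }\ell>0,\end{cases}$$

whereas the regret without removal is $\Omega(1/n)$. These algorithms do not need to know $n$.

All four rates come from one operation. To admit a late item into a nearly full knapsack, the algorithm must remove a set of almost the same size. The smaller the items can be, the more such sets are available. Heterogeneous sizes, which cause the difficulty in the worst case, are thus an advantage on average.

**Related work.** Marchetti-Spaccamela and Vercellis [17] started the average-case study of online knapsack without removal and obtained regret $O(\log^{3/2}n)$. Lueker [15] proved the tight bound $\Theta(\log n)$. Under regularity assumptions, Li and Ye [13] obtained $O(\log n\log\log n)$ for several constraints, and Bray [6] obtained $\Theta(\log n)$. Equal weights are treated in [2] and degenerate instances in [18].

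For removable items, the results we know of concern the worst case. They cover randomization [7, 11], removal costs [3], recourse [5], and recourse combined with size bounds [9]. For $d=1$, the folklore rule that keeps the items of best weight-to-size ratio loses at most the weight of one item. We know of no earlier $o(1)$ regret bound in the weighted model.

Offline, the expected integrality gap of a uniform random knapsack is $O(\log^2n/n)$. This is due to Lueker [14] for $d=1$ and to Dyer and Frieze [8] for fixed $d$, and Lemma 3 adapts it to our distributions. Lemma 2 uses Lueker's volume-growth argument for random subset sums [16]; see [4] for another multidimensional version. Lemma 1 is a price concentration statement of the kind found in [6, 13], and learning prices from a scaled linear program follows [1]. We prove these tools in the form we need.

## 2 Prices, subset sums and a common algorithm

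We rescale so that $u=1$, assume that $n$ is large, and put $L=\lceil\ln n\rceil$. The letters $c$ and $K$ denote positive constants that may change from line to line. Inequalities, maxima and positive parts of vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. Cubes are closed and axis-parallel. The *slack* is $g_t=C-s(S_t)$.

"With high probability" (w.h.p.) means with probability $1-O(n^{-4})$. By enlarging constants, the tail bounds behind such statements can be made smaller than any fixed inverse power of $n$. We therefore take unions over polynomially many events freely. Since $\mathrm{OPT}_n\le n$, the exceptional events have a negligible effect on the regret.

Sections 2 to 4 concern the weighted model.

### 2.1 Prices

Since $\beta\ne0$, we have $\bar p\cdot\ell\mathbf 1<1$. We can therefore fix a cube $Q\subset(\ell,1)^d$, a constant $\alpha>0$, and a closed ball $B$ of radius $2\rho$ around $\bar p$ inside the open positive orthant, such that

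$$\alpha\le p\cdot s\le1-\alpha\qquad(p\in B,\ s\in Q).$$

If $\ell>0$, we take $Q\subset[\ell,3\ell/2]^d$. A *grid price* is a point of $B$ whose coordinates are multiples of $1/n$.

The *reduced weight* of item $i$ at price $p$ is $r_i(p)=w_i-p\cdot s_i$. Put

$$U_t(p)=p\cdot C+\sum_{i\le t}r_i(p)^+,\qquad M_t(p)=\sum_{i\le t}s_i\,\mathbb 1\{r_i(p)>0\}.$$

By duality, $\mathrm{LP}_t=\min_{p\ge0}U_t(p)$ is the fractional optimum for the first $t$ items. A minimizer is an *optimal price*, and we fix one, $p_t$, as a function of these items. Optimal prices for other capacities are defined in the same way. For every $S\subseteq\{1,\dots,t\}$,

$$U_t(p)-v(S)=p\cdot(C-s(S))+\sum_{i\le t,\ i\notin S}r_i(p)^++\sum_{i\in S}r_i(p)^-.\tag{2}$$

**Lemma 1.** *W.h.p., the following hold for all $p,q\in B$ and $0\le t\le t'\le n$.*

*(a) $|M_{t'}(p)-M_t(p)-(t'-t)\mu(p)|\le K(\sqrt{(t'-t)L}+L)$.*

*(b) $|M_t(p)-M_t(q)-t(\mu(p)-\mu(q))|\le K(\sqrt{n|p-q|L}+L)$.*

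*(c) For every $x\ge0$, at most $K(nx+L)$ items have $|r_i(p)|\le x$.*

*(d) Let $t\ge\lfloor\min_jC_j\rfloor$ and $|p-\bar p|\le\rho$. Let $D$ be a capacity such that $\Delta:=|M_t(p)-D|+L\le cn$. Then every optimal price for the first $t$ items and capacity $D$ is within $K\Delta/n$ of $p$.*

*Proof.* An item has $|r_i(p)|\le x$ with probability $O(x)$, and it contributes to $M_t(p)-M_t(q)$ only if $|r_i(p)|\le\sqrt d\,|p-q|$. In particular, $\mu$ is Lipschitz. For grid prices and for $x$ a multiple of $1/n$, statements (a), (b) and (c) follow from the inequalities of Hoeffding, Bernstein and Chernoff, respectively. Rounding a price to the grid moves each $r_i$ by $O(1/n)$, so by (c) it changes $M_t$ by $O(L)$. This proves (a)–(c) in general.

For (d), first observe that

$$(\mu(p)-\mu(q))\cdot(q-p)=\mathbb E\big[|s\cdot(q-p)|\,\mathbb 1\{w\text{ lies between }p\cdot s\text{ and }q\cdot s\}\big].$$

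This is at least $\kappa^{-1}\int_Q(s\cdot(q-p))^2\,ds\ge c|q-p|^2$. Let $|q-p|=x:=K'\Delta/n\le\rho$. The vector $D-M_t(q)$ is a subgradient of the dual objective at $q$. By (b),

$$(D-M_t(q))\cdot(q-p)\ge x\big(ctx-K\sqrt{nxL}-KL-\Delta\big),$$

which is positive if $K'$ is large. By convexity, the objective strictly increases along every ray from $p$ beyond distance $x$. □

Call the input *typical* if (a)–(d) hold and any $d+1$ of the vectors $(s_i,w_i)$ are linearly independent. For a typical input and $n-t=O(\sqrt n)$,

$$|p_t-\bar p|\le L/\sqrt n,\qquad 0\le C-M_t(p_t)\le d\mathbf 1,\qquad|p_t-p_{t-1}|=O(L/n).\tag{3}$$

The first bound follows from (a) and (d) with $p=\bar p$. The second is complementary slackness, because $p_t>0$ and at most $d$ items have $r_i(p_t)=0$. The third follows from the second and (d) with $p=p_{t-1}$.

### 2.2 Subset sums

**Lemma 2.** *Let $Q_0$ be a cube in the interior of a cube $Q_1\subset\mathbb R^d$, and let $\gamma>0$. There is an integer $K$ such that the following holds for every integer $h\ge1$, with $N=Kh$. Take $KN$ independent random points of $Q_1$, each with density at least $\gamma$ on $Q_1$. With probability at least $1-e^{-h}$, for every $z\in NQ_0$ some subset of the points has its sum in $z+[0,e^{-h}]^d$.*

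*Proof.* Distances in this proof are in the maximum norm. Choose $a\in(0,1]$ such that the $2a$-neighbourhood of $Q_0$ lies in $Q_1$. Put $I=[-a,a]^d$ and $\varepsilon=ae^{-h}/4$.

*Fine adjustment.* Form $K'h$ disjoint pairs of points, and let $D_k$ be the first point of pair $k$ minus the second. Each $D_k$ has density at least some constant $\gamma'>0$ on $2I$. Define

$$A_0=[-\varepsilon,\varepsilon]^d,\qquad A_k=A_{k-1}\cup\big((A_{k-1}+D_k)\cap I\big).$$

Every point of $A_k$ is within $\varepsilon$ of a subset sum of $D_1,\dots,D_k$.

Given $A_{k-1}$, let $m=\min(\operatorname{vol}A_{k-1},\operatorname{vol}(I\setminus A_{k-1}))$. The volume added in step $k$ is at most $m$. Its expectation is at least $\gamma'\operatorname{vol}(A_{k-1})\operatorname{vol}(I\setminus A_{k-1})\ge2cm$. Hence it is at least $cm$ with probability at least $c$. After $O(h)$ such successes, the uncovered volume is less than $\varepsilon^d$. For large $K'$, this occurs with probability at least $1-e^{-h}/2$.

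In that case every point of $I$ is within $2\varepsilon$ of a subset sum of the $D_k$. Let $Y$ be the sum of the second points of all pairs. Then every point of $Y+I$ is within $2\varepsilon$ of a subset sum of the paired points.

*Coarse adjustment.* Cut $Q_1$ into a constant number of equal cells of side at most $a$. For large $K$, with probability at least $1-e^{-h}/2$, each cell contains $N$ unpaired points.

Given $z\in NQ_0$, let $y=(z+2\varepsilon\mathbf 1-Y)/N$. For large $K$, this point is within $a$ of $Q_0$. We choose $N$ distinct unpaired points so that the sum of the first $k$ is always within $a$ of $ky$. To do so, subtract the sum of the first $k-1$ points from $ky$. The result is within $a$ of $y$, so it lies in $Q_1$, and we take the $k$-th point from its cell.

At the end, $z+2\varepsilon\mathbf 1$ minus the chosen sum lies in $Y+I$. The fine adjustment then gives a subset sum in $z+[0,4\varepsilon]^d$. □

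A set of $KN$ points with the property of Lemma 2 is a *kit*. A *slab* is a region $\{(s,w):s\in X,\ w-p\cdot s\in J\}$ contained in the support, where $X$ is a box and $J$ is an interval. Given which items fall in a slab, their sizes are independent, with density at least $\kappa^{-2}/\operatorname{vol}X$ on $X$. So Lemma 2 applies after rescaling the coordinates.

In the weighted model we always take $h$ to be a large constant multiple of $L$. Then $N=\Theta(L)$ and $e^{-h}\le n^{-2}$. A slab contains a kit w.h.p. whenever its expected number of items is a large enough multiple of $L$.

**Lemma 3.** *If $n-t=O(\sqrt n)$, then $\mathbb E[\mathrm{LP}_t-\mathrm{OPT}_t]=O(L^2/n)$.*

*Proof.* Take $Q_1=Q$, a cube $Q_0$ in its interior, and a cube $Q'$ in the interior of $Q_0$. Let $\eta=KL/n$. W.h.p., for every grid price $p$, the first $t$ items include

- a kit with sizes in $Q$ and $r_i(p)\in[\eta,2\eta]$, and
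- $N$ items with sizes in $Q'$ and $r_i(p)\in[-2\eta,-\eta]$.

Choose $p$ within $O(1/n)$ of $p_t$. The set $\{i\le t:r_i(p_t)>0\}$ contains the kit and none of the $N$ other items. Add these $N$ items to it. By (3), the excess over the capacity lies in $NQ'-[0,d]^d\subset NQ_0$. Remove a subset of the kit so that the slack lies in $[0,n^{-2}]^d$. We have changed $O(L)$ items, each with $|r_i(p_t)|\le3\eta$, so (2) gives the claim. □

### 2.3 The algorithm

Algorithm 1 has a parameter $n_1\le n$ with $n-n_1=O(\sqrt n)$. For constants $K_0$ and $K_1$ chosen below, put

$$t_1=\lfloor\min_jC_j\rfloor,\qquad t_0=n_1-K_0L,\qquad\varepsilon_t=K_1\sqrt{(n_1-t)L}\,/n.$$

Items $1,\dots,t_0$ are called *old*. The first phase uses the spare capacity to hold every item that might turn out to be useful. The second phase fills the knapsack precisely. The rule for line 9 depends on $\ell$ and is given in Sections 3 and 4.

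**Algorithm 1**

1. Pack items $1,\dots,t_1$.
2. **for** $t=t_1+1,\dots,t_0$ **do** (first phase)
3. &emsp;$q_t\leftarrow$ an optimal price for items $1,\dots,t$ and capacity $(t/n_1)C$
4. &emsp;$S\leftarrow\{i\in S\cup\{t\}:r_i(q_t-\varepsilon_t\mathbf 1)>0\}$
5. $\lambda\leftarrow q_{t_0}+\varepsilon_{t_0}\mathbf 1$, rounded up to multiples of $1/n$
6. $S\leftarrow\{i\in S:r_i(\lambda)>0\}$
7. **for** $t=t_0+1,\dots,n$, reject item $t$ if $r_t(\lambda)\le0$, and otherwise **do** (second phase)
8. &emsp;$z\leftarrow\max\big(s_t-g_{t-1},\ (s_t+\ell\mathbf 1)/2\big)$
9. &emsp;either reject item $t$, or pack it and remove a set $R\subseteq S$ of old items with $s(R)\ge z$

If line 4 would violate the capacity, or if a set prescribed for line 9 does not exist, the algorithm keeps its current solution and rejects all further items.

**Lemma 4.** *W.h.p., $\lambda$ is a grid price, $S_{t_0}=\{i\le t_0:r_i(\lambda)>0\}$, and $|g_{t_0}|\le KL$. The constant $K$ does not depend on $n_1$.*

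*Proof.* Assume that the input is typical. Let $p^*=p_{n_1}$ and $m=n_1-t\ge L$. By (3) and Lemma 1(a), $n_1\mu(p^*)=C+O(\sqrt{nL})$. Applying (a) to the last $m$ of the first $n_1$ items gives

$$M_t(p^*)=C-m\mu(p^*)+O(\sqrt{mL})=(t/n_1)C+O(\sqrt{mL}).$$

By (d), $|q_t-p^*|\le\varepsilon_t$ for a suitable $K_1$. Therefore

$$p^*-2\varepsilon_t\mathbf 1\le q_t-\varepsilon_t\mathbf 1\le p^*\le\lambda,$$

so no old item with $r_i(\lambda)>0$ is discarded.

By (b), the load after line 4 is at most $C-(m/n_1)C+O(\sqrt{mL})$. This is at most $C$ for all $m\ge K_0L$ if $K_0$ is large. Finally, $|\lambda-p^*|=O(L/n)$, so (b) gives $M_{t_0}(\lambda)=C+O(L)$. □

The conclusions of Lemma 4 involve only old items. We condition on them, and on further properties of old items, without changing the distribution of the later items.

The second phase has $T=n-t_0$ rounds. Whenever it packs an item,

$$g_t=\big(g_{t-1}-(s_t-\ell\mathbf 1)/2\big)^++\big(s(R)-z\big).\tag{4}$$

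In particular, the solution stays feasible. Define the *cost* of a round as the total positive reduced weight, at price $\lambda$, of the items rejected or removed in that round. By (2), for $t>t_0$,

$$\mathrm{OPT}_t-v(S_t)\le\lambda\cdot g_t+\text{total cost of the second phase}.\tag{5}$$

### 2.4 A lemma for the lower bounds

For lower bounds we may fix the random bits, so consider any deterministic algorithm. Let $\Lambda_t=\mathrm{LP}_t-v(S_t)$, which is given by (2) with $p=p_t$. Let $\Lambda=\Lambda_n$ if the input is typical, and $\Lambda=\Lambda_n+1$ otherwise. By Lemmas 1 and 3, the regret is $\mathbb E\Lambda-O(L^2/n)$. It therefore suffices to bound $\mathbb E\Lambda$ from below.

An item is *poor* if $s_i\in Q$ and $w_i\le\alpha/2$. This has a constant probability $\pi\in(0,1)$.

**Lemma 5.** *Let $n-t=O(\sqrt n)$. If items $t+1,\dots,n$ are all poor, then $\Lambda\ge\min(\alpha/2,\Lambda_t)$. Consequently, for $0<x\le\alpha/2$,*

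$$\Pr(\Lambda_t\ge x)\le\frac{\mathbb E\Lambda}{\pi^{n-t}x}.$$

*Proof.* We may assume that the input is typical. Poor items then have $r_i(p_t)\le-\alpha/2$. Hence $U_n(p_t)=\mathrm{LP}_t\le\mathrm{LP}_n$, and $p_t$ is still optimal in round $n$. If $S_n$ contains an item later than $t$, then (2) gives $\Lambda_n\ge\alpha/2$. Otherwise $S_n\subseteq S_t$ and $\Lambda_n\ge\Lambda_t$. The last claim holds because the later items are independent of $\Lambda_t$. □

## 3 Upper bounded item size

In this section $\ell=0$. The exponent $2d+3$ has three sources. Making room for an item of size $s$ costs about $L^{d+2}/(n\prod_js_j)$. Averaging over $s$ contributes a factor $L^d$. This work is needed in each of the last $\Theta(L)$ rounds, because any of them may bring the last useful item.

The *scale* of a size $s$ is the vector $k$ of nonnegative integers with $2^{-k_j-1}<s_j\le2^{-k_j}$ for all $j$. We put $V_k=\prod_j2^{-k_j}$.

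### 3.1 Upper bound on the regret

We allow the input to end anywhere in a window of length $W$.

**Theorem 1.** *In the weighted model with $\ell=0$, let $0\le W\le\sqrt n$ be an integer. There is a deterministic algorithm such that, for every $t\in[n-W,n]$,*

$$\mathbb E[\mathrm{OPT}_t-v(S_t)]=O\big((W+L)^2L^{2d+1}/n\big).$$

*In particular, $\mathcal R(n)=O(L^{2d+3}/n)$.*

*Proof.* Run Algorithm 1 with $n_1=n-W-K_2L$ for a large constant $K_2$. Then $T=\Theta(W+L)$.

*The kits.* Use Lemma 2 with $Q_0=[1/4,1]^d$ and $Q_1=[1/8,2]^d$. For each scale $k$, put

$$X_k=\prod_j\Big[\frac{2^{-k_j}}{8N},\frac{2\cdot2^{-k_j}}N\Big],\qquad\eta_k=\frac{KL^{d+1}}{nV_k}.$$

Call $k$ *usable* if $T\eta_k\le1/2$. There are $O(L^d)$ usable scales.

Split the old indices evenly into classes labelled by $(\mathbb Z/5)^d$. For usable $k$ and $1\le a\le T$, let $P_{k,a}$ be the set of items of class $k\bmod5$ with

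$$s_i\in X_k,\qquad(a-1)\eta_k<r_i(\lambda)\le a\eta_k.$$

These sets are disjoint, because distinct scales of the same class have disjoint boxes. Their slabs lie in the support, because $\lambda\cdot s=O(1/N)$ on $X_k$.

For each fixed grid price in place of $\lambda$, the expected size of $P_{k,a}$ is at least $cn\eta_k\operatorname{vol}X_k\ge cKL$. We take $K$ large and a union bound over grid prices. Then, w.h.p., every $P_{k,a}$ contains a kit. By Lemma 4, these kits are contained in $S_{t_0}$.

*The rule for line 9.* Let $k$ be the scale of $s_t$. If $k$ is not usable, reject the item. Otherwise, suppose that this is the $a$-th item of scale $k$ to reach line 9. Since $s_t/2\le z\le s_t$, we have $2^{k_j}z_j\in[1/4,1]$ for all $j$. So the kit in $P_{k,a}$ has a subset $R$ with $0\le s(R)-z\le n^{-2}\mathbf 1$. Pack the item and remove $R$.

*The cost.* If an item has an unusable scale, the product of its coordinates is less than $\tau=2KTL^{d+1}/n$. This has probability $O(\tau L^{d-1})$. Rejections therefore cost $O(T^2L^{2d}/n)$ in expectation.

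The $a$-th removal at scale $k$ costs $O(La\eta_k)$. The number $Z_k$ of second-phase items of scale $k$ is binomial with mean $O(TV_k)$. Since $\sum_kV_k\le2^d$, the expected cost of all removals is

$$\sum_{k\text{ usable}}O(L\eta_k)\,\mathbb EZ_k^2=O\Big(\frac{L^{d+2}}n\Big)\sum_{k\text{ usable}}(T+T^2V_k)=O\Big(\frac{TL^{2d+2}+T^2L^{d+2}}n\Big).$$

As $T\ge L$ and $d\ge1$, both costs are $O(T^2L^{2d+1}/n)$.

*The slack.* By (4) and induction,

$$g_t\le\Big(g_{t_0}-\tfrac12\sum s_i\Big)^++Tn^{-2}\mathbf 1,$$

where the sum is over the second-phase items packed by round $t$. With constant probability, an item has $s_i\in Q$ and $w_i>1-\alpha$. Such an item is packed, and all its coordinates are at least a positive constant. For large $K_2$, Lemma 4 and Chernoff's inequality show that, w.h.p., the first term vanishes for all $t\ge n-W$. Now apply (5). □

### 3.2 Lower bound on the regret

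**Theorem 2.** *In the weighted model with $\ell=0$, every algorithm has regret $\Omega(L^{2d+3}/n)$.*

*Proof.* Put

$$\omega=n^{1/(20(d+1))},\qquad y=\omega^{-20}=\omega^{20d}/n,\qquad\sigma=\omega^{11d}/n.$$

We may assume that $\mathbb E\Lambda\le\omega/n$. Let $m=\lfloor\ln\omega/\ln(1/\pi)\rfloor=\Theta(L)$, and consider the rounds $t$ with $n-m<t\le n$.

Write $\bar r_i=r_i(\bar p)$. An item or a set of items is *tiny* if its total size is at most $2\omega^{-12}\mathbf 1$. Replacing $\bar p$ by a price within $L/\sqrt n$ of it changes the reduced weight of a tiny set by

$$O(L\omega^{-12}/\sqrt n)=O(L\omega^{10d-2}/n)=o(\sigma).\tag{6}$$

We consider the $\Theta(L^d)$ scales $k$ with $\omega^{-16}\le2^{-k_j}\le\omega^{-12}$ for all $j$. For a small constant $c_0$, put $\delta_k=c_0L^{d+2}/(nV_k)$. Then $\sigma=o(\delta_k)$ and $\delta_k=o(y/\omega)$.

*Few sets are cheap to remove.* A set $R$ is *$k$-cheap* if

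- all its items have $\bar r_i>0$,
- $\sum_{i\in R}\bar r_i\le\delta_k$, and
- $s(R)_j\le2\cdot2^{-k_j}$ for all $j$.

For $|R|=a$, these conditions define a product of $d+1$ simplices in the variables $(s_i,\bar r_i)$, of volume $(2^dV_k\delta_k)^a/(a!)^{d+1}$. The expected number of $k$-cheap sets is therefore at most

$$\sum_{a\ge0}\frac{(\kappa n2^dV_k\delta_k)^a}{(a!)^{d+2}}\le\exp\Big((d+2)(\kappa2^dc_0)^{1/(d+2)}L\Big).$$

This is at most $\omega$ if $c_0$ is small.

*A likely history.* With probability $1-o(1)$, the first $t-1$ items have the following four properties.

1. $|p_{t-1}-\bar p|\le L/\sqrt n$. This follows from (3).
2. $\Lambda_{t-1}<\sigma/2$. By Lemma 5, this fails with probability at most $2\omega^{2-11d}$.
3. No tiny item has $|\bar r_i|\le\sigma$. The expected number of such items is $O(n\omega^{-12d}\sigma)=O(\omega^{-d})$.
4. For each of our scales $k$, there are at most $\omega^2$ $k$-cheap sets. This follows from Markov's inequality.

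Fix such a history. Every tiny item in $S_{t-1}$ has $\bar r_i>0$. Otherwise properties 1 and 3, together with (6), would give $r_i(p_{t-1})\le-\sigma/2$. By (2), this contradicts property 2.

*Round $t$.* Call a size of scale $k$ *lucky* if it lies in $g_{t-1}+s(R)-[0,y]^d$ for some $k$-cheap set $R$ of earlier items. The lucky sizes have volume at most $\omega^2y^d=\omega^{2-20d}=o(V_k)$. So with probability at least $cV_k$, item $t$ has an unlucky size of scale $k$ and weight at least $1/2$. Fix such an item. There are three cases.

*(i) The item is rejected.* For every continuation, either the input is not typical, or $r_t(p_n)\ge1/4$. In both cases $\Lambda\ge1/4$.

*(ii) The item is packed, and some coordinate of $g_t$ exceeds $y$.* For a typical input, (2) gives $\Lambda_t\ge cy$. With probability at least $1/\omega$ all later items are poor, and then $\Lambda\ge cy$ by Lemma 5.

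*(iii) The item is packed, and $g_t\le y\mathbf 1$.* The removed set $R$ has size $s(R)=s_t-g_{t-1}+g_t$, so $s(R)_j\le2\cdot2^{-k_j}$. Thus $R$ is tiny, and its items have $\bar r_i>0$. Since $s_t$ is unlucky, $R$ is not $k$-cheap, and so $\sum_{i\in R}\bar r_i>\delta_k$. These items cannot return. By (2), (3) and (6), $\Lambda\ge\delta_k/2$ for every continuation.

Let $E_t$ be the event that item $t$ is the last tiny item. Given the first $t$ items as above, $E_t$ has probability at least $1/2$. It also holds whenever all later items are poor. In all three cases, the conditional expectation of $\Lambda\mathbb 1_{E_t}$ is therefore at least $\delta_k/4$. The events $E_t$ are disjoint, so

$$\mathbb E\Lambda\ge\sum_t\sum_kcV_k\delta_k=\Omega\big(L\cdot L^d\cdot L^{d+2}/n\big).\qquad\square$$

### 3.3 An uncertain number of items

Theorem 1 gives vanishing regret for $W=o(\sqrt n/L^{d+1/2})$. In the classical uniform model, this range is optimal up to the logarithmic factor.

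**Proposition 1.** *Let $d=1$, let $(s_i,w_i)$ be uniform on $[0,1]^2$, and let $0<\beta<1/2$. There are constants $A,c>0$ such that, for large $n$, every algorithm has $\mathbb E[\mathrm{OPT}_t-v(S_t)]\ge c$ for some $t\in[n-A\sqrt n,n]$.*

*Proof.* Here expectations include the algorithm's random bits. Put $W=\lfloor A\sqrt n\rfloor$, and suppose that $\mathbb E\Lambda_t\le\varepsilon\le1$ throughout the window. By Lemma 3, it suffices to bound $\varepsilon$ below by a constant. We track $\Phi(S)=\sum_{i\in S}s_i^2$. Implied constants do not depend on $A$.

Let $\bar p_t$ solve $t\mu(\bar p_t)=C$, and let $G_t=\{i\le t:r_i(\bar p_t)>0\}$. The variable $Z=C-M_t(\bar p_t)$ has mean zero and variance at most $n$. By convexity and Lemma 1(d), w.h.p.,

$$U_t(\bar p_t)-\mathrm{LP}_t\le|Z|\,|\bar p_t-p_t|\le K|Z|(|Z|+L)/n.$$

Hence $\mathbb E[U_t(\bar p_t)-v(S_t)]=O(1)$. In expectation, only $O(\sqrt n)$ items have $|r_i(\bar p_t)|\le n^{-1/2}$. So (2) gives $\mathbb E|S_t\triangle G_t|=O(\sqrt n)$, and

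$$\mathbb E\Phi(S_t)=C\psi(\bar p_t)+O(\sqrt n),\qquad\text{where }\psi(p)=\frac{\mathbb E[s^2\mathbb 1\{w>ps\}]}{\mu(p)}.$$

Direct integration gives $\psi(p)=(4-3p)/(6-4p)$ for $p\le1$ and $\psi(p)=1/(2p)$ for $p\ge1$. Both pieces have negative derivative. Since $\mu$ is Lipschitz, $\bar p_n-\bar p_{n-W}\ge cW/n$. For large $A$, it follows that $\mathbb E\Phi(S_t)$ drops by at least $cW$ across the window.

Now suppose that a round packs size $x\in[0,1]$ and removes a set $R$. Then $s(R)\le x+g_t$, so $\Phi$ drops by at most

$$\min(s(R),s(R)^2)-x^2\le3g_t.$$

By (2) and (3), $\mathbb Eg_t\le K\varepsilon+o(1)$. Thus $cW\le3W(K\varepsilon+o(1))$, as required. □

## 4 Lower bounded item size

In this section $\ell>0$. If the knapsack is to stay nearly full, an item of size close to $\ell\mathbf 1$ can replace only one other item. About $n\delta$ items have reduced weight in $[0,\delta]$, and they match a given size to within $(n\delta)^{-1/d}$. The two errors balance at $\delta=n^{-1/(d+1)}$.

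### 4.1 Upper bound on the regret

**Theorem 3.** *In the weighted model with $\ell>0$, there is a deterministic algorithm with regret $O(n^{-1/(d+1)})$.*

*Proof.* Run Algorithm 1 with $n_1=n-K_2L$. At the end of the proof we choose $K_2$, and then a constant $\theta>1$ so close to 1 that, in particular, $\theta^{2T}\le n^{1/(2(d+1))}$.

Round $n-m$, for $0\le m<T$, has its own class of $\nu_m=\lfloor(1-1/\theta)\theta^{-m}t_0\rfloor$ old indices. The classes are disjoint. Put

$$y_m=\theta^{2m}n^{-1/(d+1)},\qquad\delta_m=\frac{3\kappa}{\nu_my_m^d}=O\big(\theta^{-m}n^{-1/(d+1)}\big).$$

Earlier rounds thus pay less and tolerate more slack. We drop the index $m$ while considering one round.

*Available items.* Take the grid of cubic cells of side $y$ anchored at $\ell\mathbf 1$. A cell $F$ is *regular* if $F\subset[\ell,1]^d$ and $\lambda\cdot s\le1-\sqrt y$ on $F$. Let $r_F$ be the least positive reduced weight, at price $\lambda$, of an item of the class with size in $F$. Put $H=\lceil y^{-d}\rceil$, which bounds the number of regular cells. We claim that, w.h.p.,

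1. $r_F\le\sqrt y$ for every regular cell $F$;
2. $\sum_{F\text{ regular}}r_F\le2H\delta$;
3. the class contains $\lceil1/\ell\rceil$ items with $0<r_i(\lambda)\le\delta$.

By a union bound, it suffices to consider a fixed grid price. Property 1 fails with probability at most $He^{-3\sqrt y/\delta}$. The expected number of items eligible for property 3 is at least $c\nu\delta=\Omega(H)$. Both $\sqrt y/\delta$ and $H$ are at least a positive power of $n$, so these two properties hold w.h.p.

Suppose that property 1 holds and property 2 fails. Then $\sum_F\lfloor r_F/\delta\rfloor\ge H$. So there are integers $0\le a_F\le\sqrt y/\delta$ with sum $H$ such that no item of the class lies in any region $\{s\in F,\ 0<w-\lambda\cdot s<a_F\delta\}$. There are at most $4^H$ choices of these integers. Each has probability at most $\exp(-\nu H\delta y^d/\kappa)=e^{-3H}$. This proves the claim.

*The rule for line 9.* Always pack the item. Let $F(z)$ be the cell whose lowest corner is the least grid point that is at least $z$. Then $F(z)\subset z+[0,2y]^d$. If $F(z)$ is regular, remove the item attaining $r_{F(z)}$. Otherwise remove the items of property 3, whose total size is at least $\mathbf 1\ge z$.

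*The cost.* Given the past, each coordinate of $z$ is an increasing function, with slope at least $1/2$, of the same coordinate of $s_t$. So $z$ has density at most $2^d\kappa$, and each cell is selected with probability $O(y^d)$. By properties 2 and 3, the expected cost of the round is $O(\delta_m)$. These costs sum to $O(n^{-1/(d+1)})$.

*The slack.* Suppose that an item is packed and $F(z)$ is not regular. Since $\ell\mathbf 1\le z\le s_t$, either some coordinate of $s_t$ exceeds $1-2y$, or

$$1-2\sqrt y<\lambda\cdot s_t<w_t\le1.$$

Each of these events has probability $O(y)$.

Fix a coordinate and write (4) as $g'=(g-\xi)^++\zeta$, with $\xi=\zeta=0$ if the item is rejected. We always have $\zeta\le\lceil1/\ell\rceil$, and $\zeta\le2y$ except with probability $O(y)$. Also, $\xi$ exceeds a positive constant with constant probability, namely when $s_t\in Q$ and $w_t>1-\alpha$.

For $\varphi(x)=e^x-1$, we have

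$$\varphi(g')\le e^{-\xi}\varphi(g)+(1+\varphi(g))\varphi(\zeta).$$

Given the past, it follows that $\mathbb E\varphi(g')\le(1-c)\varphi(g)+O(y_m)$, where $c$ does not depend on $K_2$ or $\theta$. By Lemma 4, the expected final slack in this coordinate is at most

$$(1-c)^Te^{KL}+O\Big(\sum_m(1-c)^my_m\Big).$$

Choose $K_2$ so that the first term is at most $1/n$. Then choose $\theta$ so that also $(1-c)\theta^2<1$. The expected slack is $O(n^{-1/(d+1)})$, and (5) completes the proof. □

### 4.2 Lower bound on the regret

**Theorem 4.** *In the weighted model with $\ell>0$, every algorithm has regret $\Omega(n^{-1/(d+1)})$.*

*Proof.* Let $\delta=n^{-1/(d+1)}$. We may assume that $\mathbb E\Lambda\le\pi\delta/4$. By Lemmas 1(c) and 5, with probability at least $1/2$ the first $n-1$ items have two properties: $\Lambda_{n-1}<\delta$, and at most $Kn\delta$ of them satisfy $|r_i(p_{n-1})|\le\delta$. Call the latter items *marginal*, and fix such a history.

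Let $y=c_0\delta$. A size is *lucky* if it lies in $g_{n-1}+s(R)-[0,y]^d$, where $R$ is empty or consists of one marginal item. The lucky sizes have volume at most $(Kn\delta+1)y^d$, which is at most $\operatorname{vol}(Q)/2$ for small $c_0$. So, with constant probability, the last item has an unlucky size in $Q$ and weight at least $1-\alpha/2$.

We show that $\Lambda\ge c\delta$ in that case. We may assume that the input is typical. If the item is rejected, then (2) gives $\Lambda\ge\alpha/2$. If some coordinate of $g_n$ exceeds $y$, then (2) gives $\Lambda\ge cy$.

Otherwise the removed set $R$ satisfies $s(R)\le s_n+y\mathbf 1<2\ell\mathbf 1$, so $|R|\le1$. Since $s_n$ is unlucky, $R=\{i\}$ for an item $i$ that is not marginal. As $i\in S_{n-1}$ and $\Lambda_{n-1}<\delta$, identity (2) forces $r_i(p_{n-1})>\delta$. By (3), $r_i(p_n)\ge\delta/2$, and hence $\Lambda\ge\delta/2$. □

## 5 Unweighted items

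We now turn to the unweighted model, still with $u=1$. The regret equals $\mathbb Eg_n-\mathbb E[C-\mathrm{OPT}_n]$. Fix $\varepsilon>0$ with $(1-2\varepsilon)\mathbb Es>\beta$, and let $n'=\lceil(1-\varepsilon)n\rceil$. With probability $1-e^{-\Omega(n)}$, the first $n'$ items have total size greater than $C$.

### 5.1 Upper bounds on the regret

**Theorem 5.** *In the unweighted model, there is a deterministic algorithm that uses only $C$ and the size bounds, and whose regret is $e^{-\Omega(\sqrt n)}$ if $\ell=0$ and $O(n^{-\lceil1/\ell\rceil})$ if $\ell>0$.*

*Proof.* It suffices to bound $\mathbb Eg_n$.

*Case $\ell=0$.* Pack every item that fits until the slack $g$ is at most $1/2$. Then wait for the first item with $s_t-g\in[1/4,1/2]$. Pack it, remove a set of least total size that restores feasibility, and reject all later items.

Except with probability $e^{-\Omega(n)}$, the slack is below 1 by round $n'$. After that, two items with sizes in $[1/4,1/2]$ suffice to bring it down to $1/2$. Each later item triggers the exchange with constant probability. So the exchange takes place with probability $1-e^{-\Omega(n)}$.

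Apply Lemma 2 with $Q_0=[1/4,1/2]$, $Q_1=[1/8,1]$ and $h=\lfloor c\sqrt n\rfloor$, to the sizes multiplied by $N$. The first $\lfloor C\rfloor$ items are all packed. In expectation, $\Omega(n/N)$ of them have size in $Q_1/N$, which is at least $2KN$ if $c$ is small. Hence they contain a kit with probability $1-e^{-\Omega(\sqrt n)}$. In that case the exchange leaves slack at most $e^{-h}$.

*Case $\ell>0$.* Let $j=\lceil1/\ell\rceil-1\ge1$ and $b=(1-j\ell)/2>0$. Pack items as long as the slack is at least 1. Afterwards, with current slack $g$, let $\gamma=\min(g,b)$. If some set $R$ of $j$ packed items satisfies $s_t-s(R)\in[\gamma/2,\gamma]$, exchange $R$ for item $t$. Otherwise reject the item.

We first show that many different sums $s(R)$ are available. Let $m=\lfloor cn\rfloor$ with $c$ small. Except with probability $e^{-\Omega(n)}$, the first $\lfloor C\rfloor$ items include $jm$ items with sizes in $[\ell,\ell+b/j]$. Split them by index into $j$ groups of $m$. Given their indices, their sizes are independent with bounded density.

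Consider the $m^j$ sums that use one item from each group. They lie in $[j\ell,1-b]$. Cut the line into cells of length $n^{-j}$, and let $Y$ be the number of cells containing such a sum. Two different tuples fall in the same cell with probability $O(n^{-j})$. So the expected number of ordered pairs of tuples in a common cell is $O(m^j)$. The Cauchy–Schwarz and Jensen inequalities now give $\mathbb EY=\Omega(m^j)$. Changing one size changes $Y$ by at most $m^{j-1}$. By McDiarmid's inequality, $Y=\Omega(n^j)$ except with probability $e^{-\Omega(n)}$.

Condition on first $n'$ items for which this bound holds and $g_{n'}<1$. Each exchange either halves the slack or reduces it by at least $b/2$. So while $g>n^{-j-1}$, only $O(L)$ items have been removed, and they affect $O(Ln^{j-1})$ cells. There remain $\Omega(n^j)$ available sums at pairwise distance at least $n^{-j}$.

The next item therefore causes an exchange with probability at least $c\min(1,n^j\gamma)$, and the exchange gains at least $\gamma/2$. Since $\gamma\ge bg$, the expected gain is at least $c\chi(g)$, where

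$$\chi(g)=\frac{n^jg^2}{1+n^jg}.$$

The function $\chi$ is convex. Put $x_t=\mathbb E[g_t\mathbb 1\{g_t>n^{-j-1}\}]$. By Jensen's inequality, $x_{t+1}\le x_t-c\chi(x_t)$ for $t\ge n'$.

While $x_t\ge n^{-j}$, the sequence decreases geometrically, so this lasts $O(L)$ rounds. Afterwards $1/x_t$ grows by at least $cn^j/2$ per round, unless $x_t=0$. Since $n-n'=\Omega(n)$, we obtain $x_n=O(n^{-j-1})$. Hence $\mathbb Eg_n=O(n^{-j-1})$. □

### 5.2 Lower bounds on the regret

**Theorem 6.** *In the unweighted model, every algorithm has regret at least $e^{-O(\sqrt n)}$ if $\ell=0$, and $\Omega(n^{-\lceil1/\ell\rceil})$ if $\ell>0$. An algorithm that never removes an item has regret $\Omega(1/n)$.*

*Proof.* We first show that $\mathbb E[C-\mathrm{OPT}_n]=e^{-\Omega(n)}$. Apply Lemma 2 with $Q_1=[\ell,1]$, an interval $Q_0=[a,a']$ in its interior, and $h=\lfloor cn\rfloor$. For small $c$, we have $Na'<C$, and the last $n-n'$ items contain a kit with probability at least $1-e^{-h}$.

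Pack the first $n'$ items in order until the remaining capacity $x$ lies in $[Na+1,Na+2]$. This is possible except with probability $e^{-\Omega(n)}$. The kit, with target $x-e^{-h}$, then fills the knapsack to within $e^{-h}$. It thus suffices to bound $\mathbb Eg_n$ from below for deterministic algorithms.

Suppose that $g_n\le\delta\le1$. Let $t$ be the last round in which an item is packed, and let $R$ be the set removed in that round. Then

$$0\le g_{t-1}+s(R)-s_t=g_t\le g_n\le\delta.$$

Consequently $s(R)\le1+\delta$, and $s_t$ lies in an interval of length $\delta$ determined by $R$ and the first $t-1$ items. For given $t$ and $R$, the latter event has conditional probability at most $\kappa\delta$.

If $\ell=0$, the expected number of sets with $s(R)\le2$ is at most $\sum_k(2\kappa n)^k/(k!)^2\le e^{2\sqrt{2\kappa n}}$. So

$$\Pr(g_n\le\delta)\le\kappa n\delta\,e^{2\sqrt{2\kappa n}}.$$

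If $\ell>0$, let $J=\lceil1/\ell\rceil\ge2$. A set with at least $J$ items and size at most $1+\delta$ contains an item of size at most $\ell+\delta$. Such an item exists with probability at most $\kappa n\delta$. In each round there are at most $n^{J-1}$ sets of fewer than $J$ earlier items. So

$$\Pr(g_n\le\delta)\le2\kappa n^J\delta.$$

Without removal, $R$ is empty, and $\Pr(g_n\le\delta)\le\kappa n\delta$.

In each case, choose $\delta$ so that the bound equals $1/2$. Then $\mathbb Eg_n\ge\delta/2$. □

## 6 Conclusion and directions for future work

For i.i.d. items with a density bounded above and away from zero, and a binding capacity proportional to $n$, removal gives vanishing regret. The optimal rate is governed by the size bounds and, for weighted items, by the number of constraints. These are average-case results, and they do not affect the remaining worst-case gaps in [10].

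Several questions remain open. We have not determined leading constants or treated a dimension that grows with $n$. Our weighted results do not cover capacities that violate (1). Finally, Algorithm 1 removes a linear number of items. It would be interesting to know how few removals suffice for vanishing regret, and how a removal cost as in [3] interpolates between our rates and $\Theta(\log n)$.
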